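\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\tr}{\operatorname{tr}}

\title{Polynomial rates of convergence for the memory parameter
without second order regular variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If a spectral density behaves like $x^{-\alpha}L(x)$ at zero and $L$ is a
logarithmic factor, the usual estimators of $\alpha$ converge at a
logarithmic rate, and this rate is minimax over Zygmund classes. We show that
no function $L$ given by a finite formula in exponentials and logarithms
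forces such a rate. One estimator, which is not told the formula, has error at
most $n^{-\beta/(2\beta+1)}(\log n)^{d+o(1)}$ for every such $L$, in the
presence of an arbitrary factor $1+O(x^\beta)$. Here $d$ is the number of real
constants needed to write $L$. For nondegenerate formulas the power of the
logarithm is optimal, even if the formula is known. We also adapt to $\beta$,
give a consistent test of second order regular variation, and treat the tail
index. The proofs rest on o-minimality.
\end{abstract}

\section{Introduction}

Consider a centered stationary sequence $\{X_t\}$ with spectral density $f$,
so that $\E[X_0X_k]=\int_{-\pi}^\pi f(x)e^{ikx}\,dx$. Suppose that
$f(x)\sim x^{-\alpha}L(x)$ as $x\downarrow0$, where $|\alpha|<1$ and $L$ is
slowly varying. The problem is to estimate the memory parameter $\alpha$ from
$X_1,\dots,X_n$. Since \cite{rob95}, most of the theory has assumed second
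order regular variation: for some $C,\beta>0$,
\begin{equation}\label{eq:2rv}
 f(x)=Cx^{-\alpha}\{1+O(x^\beta)\}.
\end{equation}
The best possible order of the error is then
\[
 \psi_n(\beta)=n^{-\beta/(2\beta+1)},
\]
see \cite{grs97}, and \cite{grs00} for adaptation to $\beta$. The theory of
the tail index is parallel \cite{hw84,dre98,bt15}.

Soulier \cite{sou09} studied what happens when \eqref{eq:2rv} fails. Following
Drees \cite{dre98}, he considered the classes defined by a bound
$|xL'(x)/L(x)|\le\eta^*(x)$. For the bound associated with
$L(x)=\log^\rho(1/x)$ the minimax error is of order $1/\log n$. For
$L(x)=\log\log(1/x)$ it is of order $1/(\log n\log\log n)$. Log-periodogram
regression attains these rates, and its bias for several explicit $L$ is
computed in \cite{rob14}. Soulier asked whether a bandwidth can be selected
without \eqref{eq:2rv}, and whether \eqref{eq:2rv} can be tested.

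The least favourable functions in \cite{sou09} change with $n$. His bound
therefore leaves open whether the slow rates are unavoidable for the functions
that motivate the question: powers of logarithms, iterated logarithms, and
their combinations, when one does not know which of them is present. We prove
that they are not. Suppose that
\begin{equation}\label{eq:model}
 f(x)=x^{-\alpha}L(x)\{1+O(x^\beta)\},
\end{equation}
where $L$ is \emph{tame}. This covers every slowly varying function built from
$x$ and real constants by algebraic operations, exponentials, logarithms,
composition and inversion. We construct a single estimator whose error is at
most
\begin{equation}\label{eq:rate}
 n^{-\beta/(2\beta+1)}(\log n)^{d(L)+o(1)}
\end{equation}
for every tame $L$, where $d(L)$ is the least number of real constants in a
formula for $L$. There are no exceptional values of the constants. Thus the
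exponent of \cite{grs97} survives when the constant $C$ in \eqref{eq:2rv} is
replaced by a tame function of unknown form, and each unknown constant costs
at most one logarithm. We know of no earlier polynomial rate for logarithmic
factors of unspecified form.

The tame functions form a countable union of parametric families, and we use
the classical idea of running through a list of closed hypotheses
\cite{cov73,dp94}. This alone gives no rate. The remainder in \eqref{eq:model}
hides $L$ at every fixed frequency, and over the few scales where the data are
most accurate a slowly varying function is very close to a power. For general
sequences, logarithmic convergence cannot be accelerated \cite{dg82}. The main
step is Lemma~\ref{lem:stab}, which shows that within suitable tame families
the extrapolation to frequency zero amplifies errors only by a power of
$\log n$.

Section~\ref{sec:lower} defines tame functions and proves the lower bounds.
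Section~\ref{sec:upper} constructs the estimator and proves \eqref{eq:rate}.
Section~\ref{sec:band} deals with Soulier's two questions and with the tail
index. The lemmas are proved in Section~\ref{sec:tech}.

\section{Lower bound}\label{sec:lower}

Fix a countable family of basic functions containing addition,
multiplication, $\exp$, and the restriction of $\sin$ to $[-\pi,\pi]$. A
subset of $\R^d$ is \emph{0-definable} if it is described by a finite formula
using these functions, rational constants, $=$, $<$, logical connectives and
quantifiers over $\R$. It is \emph{definable} if real constants are also
allowed. The same words apply to a function through its graph.

We assume that the family is \emph{o-minimal}: every definable subset of $\R$
is a finite union of points and intervals. By \cite{wil96,dm94}, this holds
for the functions just listed. It still holds after adding countably many
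constants, or restrictions of real analytic functions to compact boxes.

\begin{definition}
A slowly varying function $L$ is \emph{tame} if there are a 0-definable
function $G$ on $\R^d\times\R$, a point $\theta_0\in\R^d$ and a real number
$c$ such that
\[
 \log L(e^{-u})=c+G(\theta_0,u)\quad\text{for all large }u.
\]
The least possible $d\ge0$ is denoted by $d(L)$. A pair $(G,\theta_0)$ with
$d=d(L)$ is a \emph{minimal representation} of $L$.
\end{definition}

Given a minimal representation, Lemma~\ref{lem:generic} provides a closed box
$\Theta_0$ around $\theta_0$ and an integer $m_0$ with the following
properties. The function $G$ is $C^3$ near $\Theta_0\times[m_0,\infty)$, and
$\partial_uG$ and its first two derivatives in $\theta$ tend to zero as
$u\to\infty$, uniformly on $\Theta_0$. Put $g_\theta(u)=G(\theta,u\vee m_0)$.

Fix $\delta\in(0,1)$. For $U\subset\Theta_0$ and $\beta,B>0$, let
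$\F(U,\beta,B)$ be the class of even functions
\begin{equation}\label{eq:class}
 f(x)=\exp\{c+\alpha u+g_\theta(u)+r(x)\},\qquad u=\log(1/x),\quad 0<x\le\pi,
\end{equation}
where $c\in\R$, $|\alpha|\le\delta$, $\theta\in U$, and $r$ is measurable with
$|r(x)|\le Bx^\beta$. A density \eqref{eq:model} with $|\alpha|\le\delta$,
whose logarithm is bounded outside each neighbourhood of zero, belongs to
$\F(\{\theta_0\},\beta,B)$ for some $B$. With $\kappa=(1+\delta)/2<1$, all
members of $\F(\Theta_0,\beta,B)$ satisfy
\begin{equation}\label{eq:potter}
 f(y)/f(x)\le C\max(x/y,y/x)^{\kappa},\qquad 0<x,y\le\pi,
\end{equation}
with the same constant $C$.

Let $w(u)=\nabla_\theta\partial_uG(\theta_0,u)$. We call the representation
\emph{nondegenerate} if
\begin{equation}\label{eq:nondeg}
 \text{for each $v\ne0$ there is $C$ with }|v\cdot w(u)|\ge u^{-C}
 \text{ for large }u.
\end{equation}
This excludes parameters that only affect negligible terms, such as $\theta$
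in $L(x)=1+\theta x$.

\begin{theorem}\label{th:lower}
Let $(G,\theta_0)$ be a nondegenerate minimal representation of a tame
function $L$, and let $d=d(L)$. For all $\beta,B,\epsilon>0$ and every
neighbourhood $U\subset\Theta_0$ of $\theta_0$,
\[
 \liminf_{n\to\infty}\ \inf_{\hat\alpha_n}\ \sup_{f\in\F(U,\beta,B)}
 \PP_f\bigl(|\hat\alpha_n-\alpha|\ge(\log n)^{d-\epsilon}\psi_n(\beta)\bigr)
 \ge\frac12,
\]
where $\PP_f$ is the law of the Gaussian process with spectral density $f$ and
the infimum is over all estimators based on $X_1,\dots,X_n$.
\end{theorem}

\begin{example}\label{ex:logs}
Let $L(x)=\prod_{i=1}^d\{\log_i(1/x)\}^{\rho_i}$ near zero, where $\log_i$ is
the $i$th iterated logarithm. The exponents are limits computed from $L$. So
if $d(L)<d$, the vector $\rho$ lies in the image of $\R^{d(L)}$ under one of
countably many 0-definable maps, and these images are null sets. Hence
$d(L)=d$ for almost every $\rho$. The coordinates of $w$ are $1/u$,
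$1/(u\log u),\dots$, so \eqref{eq:nondeg} holds.
\end{example}

\begin{example}
The function $\log\log(1/x)$ has $d(L)=0$. The function
$\exp\{\theta_1\log^{\theta_2}(1/x)\}$, with $\theta_1\neq0$ and
$0<\theta_2<1$, has $d(L)=2$ for almost every $\theta$, and satisfies
\eqref{eq:nondeg}. Sums, products and real powers of tame functions are tame.
\end{example}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Put $t=(\log n)/(2\beta+1)$, so that $\psi_n(\beta)=e^{-\beta t}$, and
$a=2(\log n)^{d-\epsilon}e^{-\beta t}$. Lemma~\ref{lem:wronski} gives a vector
$v$ with $|v|\le t^C$ and
\[
 |1+v\cdot w(u)|\le t^{-d+o(1)}|u-t|^d,\qquad t/2\le u\le2t.
\]
Let $\theta_1=\theta_0+av$, which belongs to $U$ for large $n$. Let
$D(u)=c+au+g_{\theta_1}(u)-g_{\theta_0}(u)$, with $c$ chosen so that $D(t)=0$.
We have $D'(u)=a$ for $u<m_0$, and by Taylor's formula
$D'(u)=a\{1+v\cdot w(u)\}+O(a^2|v|^2)$ uniformly for $u>m_0$. Hence, for large
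$n$,
\begin{align*}
 |D(u)|&\le t^{-\epsilon/2}e^{-\beta t}(1+|u-t|)^{d+1}
 &&\text{for }t/2\le u\le 2t,\\
 |D(u)|&\le t^{C'}e^{-\beta t}|u-t| &&\text{for all }u.
\end{align*}
In particular $|D(u)|\le Be^{-\beta u}$ for $-\log\pi\le u\le t$. Define
\[
 f_0(e^{-u})=\exp g_{\theta_0}(u),\qquad
 f_1(e^{-u})=f_0(e^{-u})\exp\{D(u)\mathbf 1_{\{u>t\}}\}.
\]
Both belong to $\F(U,\beta,B)$. The first has memory parameter $0$. The second
has parameters $(a,\theta_1)$ and remainder $-D\mathbf 1_{\{u\le t\}}$. By
Lemma~\ref{lem:tv} with $x_0=e^{-t}$, the squared total variation distance
between the laws of the two samples is at most
\[
 Ce^{2\beta t}\int_t^\infty(e^{D(u)}-1)^2e^{-(1-\kappa)(u-t)}\,du.
\]
The range $[t,2t]$ contributes $O(t^{-\epsilon})$, and the rest is
exponentially small in $t$. No estimate is at distance less than $a/2$ from
both $0$ and $a$, so the two error probabilities add up to at least $1-o(1)$.
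\end{proof}

Tame functions do not oscillate, but this property alone does not allow
polynomial rates, even for a fixed $L$. Recall that a Hardy field is a field
of germs of real functions at infinity which is closed under differentiation.
Its elements, and all their derivatives, are eventually monotone.

\begin{proposition}\label{prop:hardy}
Let $\lambda_n\to\infty$. For every sequence of estimators there is a Gaussian
process with spectral density $x^{-\alpha}L(x)$ such that
$h(u)=\frac{d}{du}\log L(e^{-u})$ belongs to a Hardy field, $h(u)\sim1/u$, and
\[
 \limsup_{n\to\infty}\PP\bigl(|\hat\alpha_n-\alpha|\ge(\log n)^{-\lambda_n}
 \bigr)\ge1/2.
\]
\end{proposition}

\begin{proof}
We randomise the parameter, as is usual for individual lower bounds
\cite{al98}. Choose increasing integers $n_i$ with $N_i=\log n_i\ge10$ and
$\lambda_{n_i}\ge i$, and put $a_i=2N_i^{-i}$. Let $\chi$ be smooth and
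nondecreasing, equal to $0$ on $(-\infty,2]$ and to $1$ on $[3,\infty)$. Let
$h_0(u)=1/\Gamma(1/u)$. For a sequence $s$ of zeros and ones, set
\[
 \log f_s(e^{-u})=\int_1^{u\vee1}\Bigl\{h_0(z)+\sum_{i\ge1} s_ia_i\chi(z/N_i)
 \Bigr\}dz.
\]
Then $\alpha=\sum_is_ia_i<1/4$ and $h-h_0=-\sum_is_ia_i\{1-\chi(u/N_i)\}$. This
difference and each of its derivatives decay faster than any power of $u$.

By H\"older's theorem, $\Gamma$ satisfies no algebraic differential equation
over $\R(u)$, and so neither does $h_0$. A nonzero polynomial in
$u,h_0,h_0',\dots$ is therefore a nonzero meromorphic function at infinity,
and is equivalent to some $cu^q$ with $c\ne0$. Replacing $h_0$ by $h$ does not
change this equivalent. Thus $h$ generates a Hardy field.

The $f_s$ satisfy \eqref{eq:potter} with $\kappa=1/2$, uniformly in $s$.
Changing $s_i$ from $0$ to $1$ multiplies $f_s(x)$ by a factor in
$[1,x^{-a_i}]$ for $x<n_i^{-2}$, and leaves it unchanged elsewhere. By
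Lemma~\ref{lem:tv} with $x_0=1/n_i$, the squared total variation distance at
sample size $n_i$ is $O(n_i^{-1/2+4a_i})$, while $\alpha$ changes by $a_i$.
Take the $s_i$ independent and uniform. The average over $s$ of
$\PP_{f_s}(|\hat\alpha_{n_i}-\alpha|\ge a_i/2)$ is then at least $1/2-o(1)$.
The reverse Fatou lemma gives a sequence $s$ with the required property.
\end{proof}

\section{Upper bound}\label{sec:upper}

From now on $\PP_f$ is the law of any linear process
$X_t=\sum_{j\in\mathbb Z}c_jZ_{t-j}$ with spectral density $f$. The $Z_j$ are
i.i.d.\ with mean zero, variance one and fourth moment at most a fixed
$\mu_4\ge3$. This includes the Gaussian case.

Let $I_n(x)=(2\pi n)^{-1}|\sum_{t=1}^nX_te^{-itx}|^2$ be the periodogram. As in
\cite{rob94}, we use only its integrals over frequency bands. For integers
$k\ge0$, put
\[
 J_k=[e^{-k-1},e^{-k}],\qquad Y_k(f)=\log\int_{J_k}f(x)\,dx,\qquad
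 \hat Y_k=Y_k(I_n).
\]
Integrals of definable functions need not be definable. We shall only need the
inequalities
\begin{equation}\label{eq:mv}
 \inf_{J_k}\log(f_1/f_2)\le Y_k(f_1)-Y_k(f_2)\le\sup_{J_k}\log(f_1/f_2).
\end{equation}
Write $\Delta g(u)=g(u+1)-g(u)$. Say that $g$ is \emph{of second order} if
$g(u)=c+O(e^{-\rho u})$ for some $c\in\R$ and $\rho>0$.

\begin{definition}
A \emph{chart} $(G,\Theta,m,p)$ consists of a 0-definable function $G$ on
$\R^d\times\R$ for some $d\ge0$, a closed box $\Theta\subset\R^d$ with
rational vertices, an integer $m\ge1$ and a rational $p>d$, such that:
\begin{itemize}
\item[(C1)] $G$ is $C^1$ near $\Theta\times[m,\infty)$, and
$\partial_uG\to0$ as $u\to\infty$, uniformly on $\Theta$;
\item[(C2)] for all $\theta\in\Theta$, $u\ge m$ and $v\in\R^d$,
\[
 \max_{l=0,\dots,d}|1+v\cdot\nabla_\theta\Delta G(\theta,u+l)|\ge u^{-p};
\]
\item[(C3)] either all or none of the functions $G(\theta,\cdot)$,
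$\theta\in\Theta$, are of second order.
\end{itemize}
\end{definition}

Condition (C2) says that an infinitesimal change of $\theta$ cannot imitate a
change of $\alpha$ too well. Condition (C3) is used only in
Section~\ref{sec:band}. Given a chart, write
$f_{c,a,\theta}(e^{-u})=\exp\{c+au+G(\theta,u)\}$.

There are countably many pairs consisting of a chart and a positive integer
$A$. Enumerate them by $j=1,2,\dots$, once and for all. Given $\beta$, let
\[
 k_n=\bigl\lfloor(2\beta+1)^{-1}\log(n/\log\log n)\bigr\rfloor.
\]
A real number $a$ is \emph{admissible} for the $j$th pair if $k_n\ge m+2$ and,
for some $c\in\R$ and $\theta\in\Theta$,
\begin{equation}\label{eq:adm}
 |\hat Y_k-Y_k(f_{c,a,\theta})|\le Ae^{-\beta k},\qquad m\le k\le k_n.
\end{equation}
By \eqref{eq:mv}, the constraints $k=m$ and $k=m+2$ confine $(c,a)$ to a
bounded set. So the admissible numbers form a compact set. If it is not empty
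we call $j$ \emph{active}, and its least element $a_j$ is a measurable
function of the data. In that case let $H_j$ be the closed interval with
centre $a_j$ and radius
\[
 R_j=(\log n)^{p}(\log\log n)\,\psi_n(\beta),
\]
where $p$ is the exponent of the $j$th chart. If $j$ is not active, let
$H_j=\R$.

We intersect these intervals in order, in the spirit of \cite{lep90,gn97}. Put
$K_0=\R$ and
\begin{equation}\label{eq:intersect}
 K_j=\begin{cases}K_{j-1}\cap H_j&\text{if this set is not empty,}\\
 K_{j-1}&\text{otherwise.}\end{cases}
\end{equation}
The estimator $\hat\alpha_n$ is the point of $K_n$ closest to zero. It depends
on $\beta$, but not on $L$ or $B$. The following is our main result.

\begin{theorem}\label{th:upper}
Let $\beta>0$ be 0-definable. Let $L$ be any tame slowly varying function,
with minimal representation $(G,\theta_0)$. For all $B,\epsilon>0$ there is a
neighbourhood $U$ of $\theta_0$ such that
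\[
 \lim_{n\to\infty}\ \sup_{f\in\F(U,\beta,B)}
 \PP_f\bigl(|\hat\alpha_n-\alpha|>(\log n)^{d(L)+\epsilon}\psi_n(\beta)\bigr)=0.
\]
\end{theorem}

\begin{remark}
Any $\beta$ becomes 0-definable when it is added to the basic family, and this
cannot increase $d(L)$. So \eqref{eq:rate} is attained for every real
$\beta>0$.
\end{remark}

Theorems~\ref{th:lower} and~\ref{th:upper} concern the same local classes, and
the estimators in Theorem~\ref{th:lower} may depend on $G$ and $U$. This gives
the following.

\begin{corollary}
Let $\beta$ be 0-definable. At a nondegenerate minimal representation, the
local minimax rate is $\psi_n(\beta)(\log n)^{d(L)+o(1)}$, whether or not the
formula $G$ is known.
\end{corollary}

\begin{remark}
The convergence cannot be uniform over all tame $L$. Indeed, the least
favourable functions of \cite{sou09} are piecewise powers, hence tame, with a
break point that tends to zero. The sample size from which
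Theorem~\ref{th:upper} takes effect depends on $L$.
\end{remark}

\begin{example}[Example \ref{ex:logs} continued]
For $L(x)=\log^\rho(1/x)$ the error of $\hat\alpha_n$ is at most
$\psi_n(\beta)(\log n)^{1+o(1)}$, for every real $\rho$. For
$L(x)=\log\log(1/x)$ it is at most $\psi_n(\beta)(\log n)^{o(1)}$.
\end{example}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Let $f\in\F(\Theta_0,\beta,B)$ have parameters $(c,\alpha,\theta,r)$. Let
$f^\circ$ be the same function with $r=0$. By Lemma~\ref{lem:band}, the event
that $|\hat Y_k-Y_k(f)|\le e^{-\beta k}$ for all $k\le k_n$ fails with
probability at most
\[
 Cn^{-1}\sum_{k\le k_n}e^{(2\beta+1)k}\le C'/\log\log n.
\]
We work on this event. By \eqref{eq:mv},
\begin{equation}\label{eq:good}
 |\hat Y_k-Y_k(f^\circ)|\le(B+1)e^{-\beta k},\qquad k\le k_n.
\end{equation}

By Lemma~\ref{lem:generic}(iii) there is a chart $(G,\Theta,m,p)$ with
$\theta_0$ interior to $\Theta\subset\Theta_0$, $m\ge m_0$ and
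$p<d(L)+\epsilon$. Let $j_0$ be the index of this chart paired with some
$A\ge B+1$. If $\theta\in\Theta$, then \eqref{eq:good} shows that $\alpha$ is
admissible for $j_0$ when $n$ is large. So $j_0$ is active.

Now fix any $j\le j_0$, with chart $(G_j,\Theta_j,m_j,p_j)$ and constant
$A_j$. This chart need not contain the true function. Let $a$ be admissible
for $j$, with associated $(c',\theta')$, and put
\[
 D(u)=c'-c+(a-\alpha)u+G_j(\theta',u)-g_\theta(u),\qquad m'=m_j\vee m_0.
\]
By \eqref{eq:mv}, \eqref{eq:adm}, \eqref{eq:good} and the continuity of $D$,
every interval $[k,k+1]$ with $m'\le k\le k_n$ contains a point $u$ such that
$|D(u)|\le A'e^{-\beta u}$. Here $A'$ is an integer larger than
$e^\beta(A_j+B+1)$. In the notation of Lemma~\ref{lem:stab}, with $g=g_\theta$
and $b=\beta$, this implies $a-\alpha\in\mathcal A_{k_n}$.

For $\theta=\theta_0$, that lemma gives integers $C_j$ and $t_j$ such that
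\begin{equation}\label{eq:local}
 |z|\le C_jt^{p_j}e^{-\beta t}\quad\text{for all $t\ge t_j$ and all }
 z\in\mathcal A_t.
\end{equation}
This is a 0-definable property of $\theta$. By Lemma~\ref{lem:generic}(i) it
holds for all $\theta$ in a neighbourhood $U_j$ of $\theta_0$. Since
$C_jk_n^{p_j}e^{-\beta k_n}=o(R_j)$, we get $\alpha\in H_j$ for all
$\theta\in U_j$ and all $n$ beyond a threshold independent of $f$. This is
also true if $j$ is not active.

Let $U=\Theta\cap U_1\cap\dots\cap U_{j_0}$. For $\theta\in U$ and large $n$,
all of $H_1,\dots,H_{j_0}$ contain $\alpha$, so none of them is skipped in
\eqref{eq:intersect}. Both $\alpha$ and $\hat\alpha_n$ then lie in $H_{j_0}$,
whose length is $2R_{j_0}=o\{(\log n)^{d(L)+\epsilon}\psi_n(\beta)\}$.
\end{proof}

\section{Bandwidth selection}\label{sec:band}

The cut-off $k_n$ plays the role of a bandwidth, and it depends on $\beta$. To
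remove this dependence, enumerate instead the triples consisting of a chart, a
positive integer $A$ and a rational $b>0$. Put
\[
 \nu_k=(e^k/n)^{1/2}\log n,\qquad k_n^*=\lfloor\log(n/\log^2n)\rfloor.
\]
Call $a$ admissible if $k_n^*\ge m+2$ and, for some $c\in\R$ and
$\theta\in\Theta$,
\[
 |\hat Y_k-Y_k(f_{c,a,\theta})|\le Ae^{-bk}+\nu_k,\qquad m\le k\le k_n^*.
\]
Use the radii $R_j=(\log n)^{p+1}\psi_n(b)$, and let $\tilde\alpha_n$ be the
estimator obtained from \eqref{eq:intersect} as before.

The same list gives a test. We accept second order regular variation if and
only if some $j\le n$ is active and the chart of the first active index
consists of functions of second order.

\begin{theorem}\label{th:adapt}
Let $L$ be tame, with minimal representation $(G,\theta_0)$, and let
$\beta,B,\epsilon$ be positive real numbers. Uniformly over
$f\in\F(\{\theta_0\},\beta,B)$, with probability tending to one:
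\begin{itemize}
\item[(i)] $|\tilde\alpha_n-\alpha|\le n^{-\beta/(2\beta+1)+\epsilon}$;
\item[(ii)] the test accepts if and only if $f$ satisfies \eqref{eq:2rv} for
some positive exponent.
\end{itemize}
\end{theorem}

\begin{example}
The ``horror plot'' of \cite{sou09} uses the autocovariance $1/(1+|k|)$, whose
spectral density is
\[
 f(x)=\frac1\pi\Bigl\{-\cos x\,\log\bigl(2\sin\tfrac x2\bigr)
 +\frac{\pi-x}{2}\sin x-\frac12\Bigr\}.
\]
This function is tame, so (i) applies with every $\beta$. The error of
$\tilde\alpha_n$ is therefore at most $n^{-1/2+o(1)}$, and the test rejects
\eqref{eq:2rv}. The same rate holds for the two other examples of
\cite{sou09}, an ARFIMA process with or without additive noise, and there the
test accepts.
\end{example}

\begin{proof}[Proof of Theorem \ref{th:adapt}]
By Lemma~\ref{lem:band} and \eqref{eq:mv}, outside an event of probability
$O(1/\log n)$,
\begin{equation}\label{eq:good2}
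 |\hat Y_k-Y_k(f^\circ)|\le Be^{-\beta k}+\nu_k,\qquad k\le k_n^*.
\end{equation}
Assume this. Fix $j$, and put $b'=b_j\wedge\beta$ and
$t=\lfloor(2b'+1)^{-1}\log(n/\log^2n)\rfloor$. For $k\le t$ we have
$\nu_k\le e^{-b'k}$. As in the previous proof, every $a$ admissible for $j$
satisfies $a-\alpha\in\mathcal A_t$, where Lemma~\ref{lem:stab} is now used
with $g=g_{\theta_0}$ and exponent $b'$. Hence, for large $n$,
\[
 |a-\alpha|\le(\log n)^{p_j+1}\psi_n(b').
\]
If $b_j\le\beta$, it follows that $\alpha\in H_j$. If $b_j>\beta$ and $j$ is
active, all points of $H_j$ are within $2(\log n)^{p_j+1}\psi_n(\beta)$ of
$\alpha$.

Choose a rational $b\le\beta$ with $\psi_n(b)\le n^{\epsilon/2}\psi_n(\beta)$.
Let $j_0$ correspond to this $b$, to some $A\ge B$, and to a chart given by
Lemma~\ref{lem:generic}(iii). By \eqref{eq:good2}, $j_0$ is active for large
$n$. If $\alpha\in K_{j_0-1}$, then $\alpha$ and $\tilde\alpha_n$ both lie in
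$H_{j_0}$. Otherwise let $j<j_0$ be the first index with $\alpha\notin K_j$.
Then $\tilde\alpha_n\in K_j\subset H_j$ and $\alpha\notin H_j$, so $j$ is
active and $b_j>\beta$. In both cases (i) follows.

For (ii), note that $f$ satisfies \eqref{eq:2rv} for some exponent if and only
if $g_{\theta_0}$ is of second order. Suppose that an index $j$ can be active
under \eqref{eq:good2} for infinitely many $n$. In the terminology of
Lemma~\ref{lem:stab}, there are then triples $(c_n,a_n,\theta_n)$ which fit up
to some $t_n\to\infty$. We have $a_n\to0$, and the fit on $[m',m'+2]$ shows
that $c_n$ is bounded. Fitting up to a given $t$ is a closed condition, so a
limit point $(c,0,\theta)$ fits up to every $t$. By o-minimality,
\[
 |c+G_j(\theta,u)-g_{\theta_0}(u)|\le A'e^{-b'u}\quad\text{for all large }u.
\]
By (C3), the $j$th chart consists of functions of second order if and only if
$g_{\theta_0}$ is of second order. So for large $n$ every active $j\le j_0$
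gives the right answer. Since $j_0$ is active, (ii) follows.
\end{proof}

The same arguments apply to the tail index. Let $X_1,\dots,X_n$ be positive
and i.i.d., and let $Q(x)$ be their quantile of order $1-x$. Take for
$\hat Y_k$ the logarithm of the $\lceil ne^{-k}\rceil$th largest observation,
and redefine $Y_k(f)=\log f(e^{-k})$.

\begin{corollary}
Suppose that $Q(x)=x^{-\gamma}L(x)\{1+O(x^\beta)\}$ as $x\downarrow0$, with
$\gamma>0$ and $L$ tame, and let $\epsilon>0$. With probability tending to
one, $|\tilde\alpha_n-\gamma|\le n^\epsilon\psi_n(\beta)$ and the test decides
correctly whether $Q$ is second order regularly varying in the sense of
\eqref{eq:2rv}. If $\beta$ is 0-definable, then also
$|\hat\alpha_n-\gamma|\le(\log n)^{d(L)+\epsilon}\psi_n(\beta)$ with
probability tending to one.
\end{corollary}

\begin{proof}
We can write $\hat Y_k=\log Q(V_k)$, where $V_k$ is a uniform order statistic
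with $\E(e^kV_k-1)^2\le Ce^k/n$. For large $u$,
$\log Q(e^{-u})=c+\gamma u+g_{\theta_0}(u)+O(e^{-\beta u})$, and
$g_{\theta_0}$ is Lipschitz. By Chebyshev's inequality there are $B$ and $k_0$
such that, for $k_0\le k\le\log n$ and $0<\tau\le1$,
\[
 \PP\bigl(|\hat Y_k-c-\gamma k-g_{\theta_0}(k)|>\tau+Be^{-\beta k}\bigr)
 \le Ce^k/(n\tau^2).
\]
This gives \eqref{eq:good} and \eqref{eq:good2} for $k\ge k_0$, and
\eqref{eq:mv} is obvious. After increasing $m_0$ to at least $k_0$, the two
proofs use nothing else about the data.
\end{proof}

Theorem~\ref{th:adapt} answers the two questions of \cite{sou09} in principle,
for tame $L$. It does not give the practical method that was also asked for,
since the list of charts is not effective and no sample size is specified.
Note also that tameness is assumed of the spectral density. We do not claim
that it is inherited from a tame autocovariance function.

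\section{Technical results}\label{sec:tech}

We use four standard consequences of o-minimality
\cite[Chapters 3, 6 and 7]{vdd98}.
\begin{itemize}
\item[(O1)] \emph{Monotonicity.} For each $q$, the domain of a definable
function of one variable splits into finitely many points and open intervals
on which the function is $C^q$ and either constant or strictly monotone. In
particular it has a limit in $[-\infty,\infty]$ at infinity. A definable
property of $u$ holds for all large $u$ or fails for all large $u$.
\item[(O2)] \emph{Cell decomposition.} Given a 0-definable set and a
0-definable function, the ambient space splits into finitely many 0-definable
cells such that the set is a union of cells and the function is $C^q$ on each
open cell. On a cell which is not open, some projection that omits a
coordinate is injective. The cells of $\R^{d+1}$ lie above cells $V$ of
$\R^d$. The top cell above $V$ is $\{\theta\in V,\ u>\xi(\theta)\}$, with
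$\xi$ continuous or equal to $-\infty$.
\item[(O3)] \emph{Uniform finiteness.} In a definable family of subsets of
$\R$, the number of connected components is bounded.
\item[(O4)] \emph{Choice.} A definable family of nonempty sets has a definable
selection.
\end{itemize}
Limits and derivatives of definable functions are definable, since they are
described by first order formulas.

The first lemma is the source of the factor $(\log n)^d$. The elimination step
in its proof is that of the $E$-algorithm for sequence extrapolation
\cite{hav79,bre80}.

\begin{lemma}\label{lem:elim}
Let $w_1,\dots,w_d$ be definable functions tending to zero at infinity, and
let $p>d$. For all large $u$,
\[
 \inf_{v\in\R^d}\ \max_{l=0,\dots,d}\Bigl|1+\sum_{i=1}^dv_iw_i(u+l)\Bigr|
 \ge u^{-p}.
\]
\end{lemma}

\begin{proof}
We use induction on $d$. There is nothing to prove if $d=0$ or if all the
$w_i$ vanish eventually. Otherwise, by (O1), we may assume that eventually
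$|w_i|\le|w_1|$ for all $i$, $w_1$ has constant sign, and $|w_1|$ is strictly
decreasing. Put $q(u)=-\Delta w_1(u)/w_1(u)\in(0,1)$. Since $w_1\to0$, the
series $\sum_kq(u+k)$ diverges. So for $\epsilon>0$ the inequality
$q(u)\le u^{-1-\epsilon}$ cannot hold for all large $u$. By (O1) it fails for
all large $u$.

Define the linear operator $P\varphi=\varphi+\Delta\varphi/q$. Then $P1=1$,
$Pw_1=0$ and $Pw_i=w_i-w_1\,\Delta w_i/\Delta w_1$. The ratio
$\Delta w_i/\Delta w_1$ has a limit. By the Stolz--Ces\`aro theorem it is also
the limit of $w_i/w_1$, so it is finite. Thus $Pw_i\to0$.

For $\varphi=1+\sum_iv_iw_i$ we have $P\varphi=1+\sum_{i\ge2}v_iPw_i$ and
$|P\varphi(u)|\le2q(u)^{-1}\max\{|\varphi(u)|,|\varphi(u+1)|\}$. The induction
hypothesis gives, for large $u$ and all $v$,
\[
 u^{-(d-1)-\epsilon}\le\max_{l\le d-1}|P\varphi(u+l)|
 \le2(u+d)^{1+\epsilon}\max_{l\le d}|\varphi(u+l)|.
\]
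It remains to take $2\epsilon<p-d$.
\end{proof}

\begin{lemma}\label{lem:generic}
Let $(G,\theta_0)$ be a minimal representation of a tame function $L$, and let
$d=d(L)$.
\begin{itemize}
\item[(i)] Every 0-definable subset of $\R^d$ which contains $\theta_0$ is a
neighbourhood of $\theta_0$.
\item[(ii)] There are a closed box $\Theta_0$ with $\theta_0$ in its interior
and an integer $m_0\ge1$ such that $G$ is $C^3$ near
$\Theta_0\times[m_0,\infty)$, and $\partial_uG$ and its derivatives of orders
one and two in $\theta$ tend to zero uniformly on $\Theta_0$.
\item[(iii)] For every rational $p>d$ there is a chart $(G,\Theta,m,p)$ with
$m\ge m_0$ and $\theta_0$ interior to $\Theta\subset\Theta_0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By (O2), $\theta_0$ lies in a 0-definable cell contained in the set. If
this cell were not open, $\theta_0$ would be a 0-definable function of $d-1$
of its coordinates. This contradicts minimality.

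(ii) Apply (O2) to $G$. The cell of $\R^d$ which contains $\theta_0$ is open,
as just shown. So the top cell above it is open, and $G$ is $C^3$ there.

Let $\varphi$ be 0-definable and continuous on this top cell, with
$\varphi(\theta_0,u)\to0$. By (O1), there is an integer $m$ such that
$|\varphi(\theta_0,\cdot)|$ is nonincreasing on $[m,\infty)$ with limit zero.
By (i), the same holds for all $\theta$ near $\theta_0$. By Dini's theorem,
the convergence is uniform on a neighbourhood of $\theta_0$.

If $\varphi$ is also $C^1$, we claim that
$\partial_{\theta_i}\varphi(\theta_0,u)\to0$. Otherwise, by (O1), for some
sign and some integer $m$ we have
$\pm\partial_{\theta_i}\varphi(\theta_0,u)\ge1/m$ for all $u\ge m$. By (i)
this persists for $\theta$ near $\theta_0$. Integrating in $\theta_i$
contradicts the convergence of $\varphi$ to zero on a neighbourhood.

Finally, $\partial_uG(\theta_0,u)$ has a limit. This limit is zero, because
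slow variation gives $\Delta G(\theta_0,u)\to0$. We apply the two preceding
paragraphs to $\partial_uG$ and then to its derivatives in $\theta$.

(iii) By (ii), $\nabla_\theta\Delta G(\theta_0,u)\to0$. By
Lemma~\ref{lem:elim}, there is an integer $m\ge m_0$ such that the inequality
in (C2) holds at $\theta_0$ for all $u\ge m$ and all $v$. This is a
0-definable property of $\theta$. So are the property of being of second order
and its negation. By (i), every small rational box around $\theta_0$ gives a
chart.
\end{proof}

We now pass from the infinitesimal condition (C2) to a global bound. Fix a
chart $(G,\Theta,m,p)$, a definable function $g$ with $g(u)=o(u)$, and real
numbers $A',b>0$ and $m'\ge m$. For $(c,a,\theta)\in\R^2\times\Theta$ put
\[
 D(u)=c+au+G(\theta,u)-g(u).
\]
Say that $(c,a,\theta)$ \emph{fits up to} $t$ if every closed interval of
length $2$ contained in $[m',t]$ has a point $u$ with $|D(u)|\le A'e^{-bu}$.
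Let $\mathcal A_t$ be the set of $a$ such that some $(c,a,\theta)$ fits up to
$t$.

\begin{lemma}\label{lem:stab}
There is a constant $C$ such that, for all large $t$, every $a\in\mathcal A_t$
satisfies $|a|\le Ct^pe^{-bt}$.
\end{lemma}

\begin{proof}
The sets $\mathcal A_t$ form a definable family and decrease with $t$. We show
that $\mathcal A_t\cup\{0\}$ is eventually an interval, and then bound its
length.

\emph{Step 1: $\mathcal A_t$ shrinks to zero.} If $(c,a,\theta)$ fits up to a
large $t$, then $|D|\le A'$ at some $u_1\in[t/2,t/2+2]$ and at some
$u_2\in[t-2,t]$. By (C1) and the assumption on $g$,
$D(u_2)-D(u_1)=a(u_2-u_1)+o(t)$, uniformly in $\theta$. So $a=o(1)$, uniformly
over $\mathcal A_t$.

\emph{Step 2: $\mathcal A_t\cup\{0\}$ is an interval for large $t$.} For $a>0$
let $T(a)=\sup\{t:a\in\mathcal A_t\}$. This function is definable, and it is
finite by Step~1. By (O1), on some interval $(0,a_0)$ it is either bounded or
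strictly decreasing. By Step~1, $\mathcal A_t\subset(-a_0,a_0)$ for large $t$.
If $T$ is bounded, $\mathcal A_t$ has no positive element for large $t$. If
$T$ is strictly decreasing, then $a\in\mathcal A_t$ and $0<a'<a$ imply
$T(a')>T(a)\ge t$, so $a'\in\mathcal A_t$. Negative elements are treated in
the same way.

\emph{Step 3: reduction to one window.} By (O3), the set of $u\in[m',t]$ with
$|D(u)|>A'e^{-bu}$ has at most $M$ components, where $M$ does not depend on
$(c,a,\theta,t)$. If the triple fits up to $t$, each component has length at
most $2$. Let $d$ be the dimension of the chart, and consider the windows
\[
 [s_i,s_i+d+1],\qquad s_i=t-i(d+4),\quad i=1,\dots,M+1.
\]
They are separated by gaps of length $3$, so one of them meets no component.
Taking differences of $D$ in this window, we obtain
$\mathcal A_t\subset\bigcup_i\mathcal B_{s_i}$ for large $t$. Here
$\mathcal B_s$ is the set of $a$ for which some $\theta\in\Theta$ satisfies
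\[
 |a+\Delta G(\theta,s+l)-\Delta g(s+l)|\le2A'e^{-bs},\qquad l=0,\dots,d.
\]

\emph{Step 4: the measure of $\mathcal B_s$.} We integrate along a definable
curve, a device familiar from \cite{kur98}. By (O4), choose such a point
$\theta=\theta_s(a)$ definably in $(s,a)$, and put
$y_l(a)=a+\Delta G(\theta_s(a),s+l)$. Consider the interior points of
$\mathcal B_s$ near which $\theta_s$ is $C^1$ and each $y_l'$ has constant
sign, possibly zero. They form a definable family of open sets, and by (O1)
they omit only finitely many points of $\mathcal B_s$. By (O3) they make up at
most $M'$ intervals, with $M'$ independent of $s$.

On each of these intervals, $y_l$ is monotone and stays in an interval of
length $4A'e^{-bs}$. Moreover
\[
 y_l'(a)=1+\theta_s'(a)\cdot\nabla_\theta\Delta G(\theta_s(a),s+l),
\]
so (C2) gives $1\le s^p\sum_l|y_l'(a)|$. Integrating in $a$ shows that the
Lebesgue measure of $\mathcal B_s$ is at most $4M'(d+1)A's^pe^{-bs}$.

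By Step~3, $\mathcal A_t$ has measure $O(t^pe^{-bt})$. Together with Step~2
this proves the lemma.
\end{proof}

\begin{lemma}\label{lem:wronski}
Let $w=(w_1,\dots,w_d)$ be definable, tend to zero and satisfy
\eqref{eq:nondeg}. For large $t$ there is $v=v(t)$ such that $|v|\le t^C$ and,
uniformly for $u\in[t/2,2t]$,
\[
 |1+v\cdot w(u)|\le t^{-d+o(1)}|u-t|^d.
\]
\end{lemma}

\begin{proof}
The case $d=0$ is trivial. Write $\partial=u\,d/du$. All the limits below
exist by (O1). Call a definable $\varphi$ \emph{moderate} if
$\log|\varphi(u)|/\log u$ has a finite limit. By l'Hospital's rule,
$\partial\varphi/\varphi$ then has a finite limit. If a definable $\zeta$ has
a finite limit, then $\partial\zeta\to0$. By induction,
$\partial^k\varphi/\varphi$ has a finite limit for every $k$.

If a moderate $\varphi$ tends to zero, then
$|\partial\varphi/\varphi|=u^{o(1)}$. Indeed, an eventual bound by
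$u^{-\epsilon}$ would make $\log|\varphi|$ converge to a finite limit.

Let $\varphi_1,\dots,\varphi_d$ be moderate, with
$\varphi_{i+1}=o(\varphi_i)$. We claim that their Wronskian $W$ with respect
to $\partial$ satisfies $|W|=u^{o(1)}\prod_i|\varphi_i|$. This is clear for
$d=1$. In general,
\[
 W(\varphi_1,\dots,\varphi_d)=\varphi_1^d\,
 W\bigl(\partial(\varphi_2/\varphi_1),\dots,\partial(\varphi_d/\varphi_1)\bigr).
\]
We have $|\partial(\varphi_i/\varphi_1)|=u^{o(1)}|\varphi_i/\varphi_1|$. So
the new functions are moderate, and by l'Hospital's rule each is negligible
with respect to the previous one. The claim follows by induction.

By \eqref{eq:nondeg}, the span of the $w_i$ has dimension $d$ and its nonzero
elements are moderate. Since their ratios have limits, Gaussian elimination
gives a basis $\varphi_1,\dots,\varphi_d$ ordered as above. The matrix with
entries $\partial^k\varphi_i(t)/\varphi_i(t)$, $0\le k<d$, is bounded, and its
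determinant has modulus $t^{o(1)}$. By Cramer's rule there are coefficients
$|z_i|\le t^{o(1)}$ such that
\[
 F(u)=1+\sum_iz_i\varphi_i(u)/\varphi_i(t)
\]
satisfies $\partial^kF(t)=0$ for $k<d$. On $[t/2,2t]$ we have
$|\partial^dF|\le t^{o(1)}$. Taylor's formula in $\log u$ gives
$|F(u)|\le t^{o(1)}|\log(u/t)|^d$. Finally $F=1+v\cdot w$ with $|v|\le t^C$,
because the $\varphi_i$ are moderate.
\end{proof}

The last two lemmas are routine estimates for the Fej\'er kernel
$\Phi_n(y)=(2\pi n)^{-1}|\sum_{t=1}^ne^{ity}|^2$. It has integral one over a
period, and $\Phi_n(y)\le Cn(1+n|y|)^{-2}$ for $|y|\le\pi+1$. Convolutions are
taken on the circle. Constants depend only on $\mu_4$ and on the constants
$C$ and $\kappa<1$ in \eqref{eq:potter}.

\begin{lemma}\label{lem:band}
If $f$ satisfies \eqref{eq:potter}, then for $0\le k\le\log n$ and
$0<\tau\le1$,
\[
 \PP_f\bigl(|\hat Y_k-Y_k(f)|>\tau\bigr)\le Ce^k/(n\tau^2).
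\]
\end{lemma}

\begin{proof}
Put $x=e^{-k}$, $\hat S=\int_{J_k}I_n$ and $S=\int_{J_k}f\ge cxf(x)$. It is
enough to prove that $\E(\hat S-S)^2\le Cxf(x)^2/n$.

Let $\omega=\mathbf 1_{J_k}*\Phi_n$, so that $\E\hat S=\int f\omega$. For
$y\notin[x/6,2x]$ we have $\omega(y)\le Cx/\{n(x\vee|y|)^2\}$. By
\eqref{eq:potter},
\begin{equation}\label{eq:leak}
 \int_{[-\pi,\pi]\setminus[x/6,2x]}f\omega\le Cf(x)/n.
\end{equation}
On $[x/6,2x]$ we have $f\le Cf(x)$ and
$|\omega-\mathbf 1_{J_k}|\le C/(1+nz)$, where $z$ is the distance to the
endpoints of $J_k$. Hence $|\E\hat S-S|\le Cf(x)n^{-1}\log(2+nx)$. This is
small enough, since $nx\ge1$.

Write $\hat S=X^\top MX$, where $X=(X_1,\dots,X_n)^\top$. The matrix $M$ is
positive semidefinite, and $\|M\|\le1/n$ by Parseval's identity. Split the
covariance matrix of $X$ as $\Sigma=\Sigma_1+\Sigma_2$, where $\Sigma_1$
corresponds to the restriction of $f$ to $x/6\le|y|\le2x$. By \eqref{eq:leak},
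\[
 \|M^{1/2}\Sigma M^{1/2}\|\le\|M\|\,\|\Sigma_1\|+\tr(M\Sigma_2)\le Cf(x)/n.
\]
Also $\tr(M\Sigma)=\E\hat S\le Cxf(x)$. Since $\hat S$ is a quadratic form in
the $Z_j$,
\[
 \operatorname{var}\hat S\le\mu_4\tr\{(M\Sigma)^2\}\le Cxf(x)^2/n.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:tv}
Let $f_0$ satisfy \eqref{eq:potter} and let $1/n\le x_0\le1$. Let
$f_1=f_0(1+\varrho)$ be a spectral density with $\varrho(x)=0$ for $|x|>x_0$.
The squared total variation distance between the corresponding Gaussian laws
of $(X_1,\dots,X_n)$ is at most
\[
 Cn\int_0^{x_0}\varrho(x)^2(x_0/x)^\kappa\,dx.
\]
\end{lemma}

\begin{proof}
Let $\Sigma_0,\Sigma_1$ be the two covariance matrices, and let $N$ be the
Hilbert--Schmidt norm of $\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}$.
The total variation distance is at most $CN$. This follows from Pinsker's
inequality if $N\le1/2$, and is trivial otherwise.

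Let $P_1,\dots,P_n$ be an orthonormal basis of the span of
$e^{ix},\dots,e^{inx}$ in $L^2(f_0)$, and let $K=\sum_i|P_i|^2$. By Bessel's
inequality,
\[
 N^2=\sum_{i,j}\Bigl|\int\varrho P_i\overline{P_j}f_0\Bigr|^2
 \le\int\varrho^2Kf_0.
\]
Now $K(x)$ is the supremum of $|P(x)|^2$ over unit vectors $P$ in this span.
Reproducing $P$ with the Dirichlet kernel and using the Cauchy--Schwarz
inequality gives $K\le(n/2\pi)\,\Phi_n*(1/f_0)$.

Let $0<x\le x_0$ and $z=x\vee n^{-1}$. By \eqref{eq:potter},
\[
 f_0(z)\,\{\Phi_n*(1/f_0)\}(x)\le C\int_{-\pi}^\pi\Phi_n(x-y)
 \{(z/|y|)^\kappa+(|y|/z)^\kappa\}\,dy\le C.
\]
For the last bound we used $\Phi_n(x-y)\le C/z$ when $|y|<z/2$, and
$|y|/z\le1+n|x-y|$. Therefore
$K(x)f_0(x)\le Cnf_0(x)/f_0(z)\le Cn(x_0/x)^\kappa$, and the same bound holds
at $-x$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{al98} A.~Antos and G.~Lugosi. Strong minimax lower bounds for
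learning. \emph{Machine Learning} 30 (1998), 31--56.
\bibitem{bt15} S.~Boucheron and M.~Thomas. Tail index estimation,
concentration and adaptivity. \emph{Electron. J. Stat.} 9 (2015), 2751--2792.
\bibitem{bre80} C.~Brezinski. A general extrapolation algorithm.
\emph{Numer. Math.} 35 (1980), 175--187.
\bibitem{cov73} T.~M. Cover. On determining the irrationality of the mean of a
random variable. \emph{Ann. Statist.} 1 (1973), 862--871.
\bibitem{dg82} J.-P. Delahaye and B.~Germain-Bonne. The set of logarithmically
convergent sequences cannot be accelerated. \emph{SIAM J. Numer. Anal.} 19
(1982), 840--844.
\bibitem{dp94} A.~Dembo and Y.~Peres. A topological criterion for hypothesis
testing. \emph{Ann. Statist.} 22 (1994), 106--117.
\bibitem{dre98} H.~Drees. Optimal rates of convergence for estimates of the
extreme value index. \emph{Ann. Statist.} 26 (1998), 434--448.
\bibitem{vdd98} L.~van den Dries. \emph{Tame Topology and O-minimal
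Structures}. Cambridge University Press, 1998.
\bibitem{dm94} L.~van den Dries and C.~Miller. On the real exponential field
with restricted analytic functions. \emph{Israel J. Math.} 85 (1994), 19--56.
\bibitem{grs97} L.~Giraitis, P.~M. Robinson and A.~Samarov. Rate optimal
semiparametric estimation of the memory parameter of the Gaussian time series
with long-range dependence. \emph{J. Time Ser. Anal.} 18 (1997), 49--60.
\bibitem{grs00} L.~Giraitis, P.~M. Robinson and A.~Samarov. Adaptive
semiparametric estimation of the memory parameter. \emph{J. Multivariate
Anal.} 72 (2000), 183--207.
\bibitem{gn97} A.~Goldenshluger and A.~Nemirovski. On spatially adaptive
estimation of nonparametric regression. \emph{Math. Methods Statist.} 6
(1997), 135--170.
\bibitem{hw84} P.~Hall and A.~H. Welsh. Best attainable rates of convergence
for estimates of parameters of regular variation. \emph{Ann. Statist.} 12
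(1984), 1079--1084.
\bibitem{hav79} T.~H{\aa}vie. Generalized Neville type extrapolation schemes.
\emph{BIT} 19 (1979), 204--213.
\bibitem{kur98} K.~Kurdyka. On gradients of functions definable in o-minimal
structures. \emph{Ann. Inst. Fourier} 48 (1998), 769--783.
\bibitem{lep90} O.~V. Lepski. On a problem of adaptive estimation in Gaussian
white noise. \emph{Theory Probab. Appl.} 35 (1990), 454--466.
\bibitem{rob94} P.~M. Robinson. Semiparametric analysis of long-memory time
series. \emph{Ann. Statist.} 22 (1994), 515--539.
\bibitem{rob95} P.~M. Robinson. Log-periodogram regression of time series with
long range dependence. \emph{Ann. Statist.} 23 (1995), 1048--1072.
\bibitem{rob14} P.~M. Robinson. The estimation of misspecified long memory
models. \emph{J. Econometrics} 178 (2014), 225--230.
\bibitem{sou09} P.~Soulier. Best attainable rates of convergence for the
estimation of the memory parameter. arXiv:0906.0180, 2009.
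\bibitem{wil96} A.~J. Wilkie. Model completeness results for expansions of the
ordered field of real numbers by restricted Pfaffian functions and the
exponential function. \emph{J. Amer. Math. Soc.} 9 (1996), 1051--1094.
\end{thebibliography}

\end{document}
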